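# Acceleration at Near-Optimal Sparsity under Restricted Strong Convexity and Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

For a loss with restricted condition number $\kappa$, the best known guarantees match the optimal $k$-sparse loss up to relative error $\epsilon$ using $O(\kappa k)$ non-zeros and $O(\kappa\log(1/\epsilon))$ gradients. We reduce the number of gradients to the accelerated order. For any $\eta\in(0,1]$, our deterministic algorithm returns at most $\lceil(1+\eta)\kappa\rceil k$ non-zeros after $O(\sqrt{\kappa/\eta}\log(1/\epsilon))$ gradients. It needs strong convexity and smoothness, with known constants, only on $O(\kappa k/\eta)$-sparse vectors. The result extends to low-rank matrices and, with averages in place of sparse vectors, to any closed set with an exact projection oracle.

We also prove that multi-stage orthogonal matching pursuit, which uses no momentum, is already accelerated: with batch size $b$, it needs $O(\kappa k/b+\sqrt\kappa\log(1/\epsilon))$ stages. For vectors, with $k$ and the dimension sufficiently large, we give oracle lower bounds. Reaching small error with $(1-\eta)\kappa k$ non-zeros takes superpolynomially many queries, and for $\kappa\ge2$ and small $\epsilon$ the stage bound is optimal up to a constant factor.

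## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ l(x)\quad\text{subject to}\quad\|x\|_0\le k,\tag{1}$$

where $l$ is differentiable, and its matrix version, in which rank replaces $\|\cdot\|_0$. Let $x^*$ be an optimal solution and put $\Delta:=l(0)-l(x^*)$. We call $x$ **$\epsilon$-accurate** if

$$l(x)\le l(x^*)+\epsilon\Delta .$$

Since (1) is NP-hard, one usually lets $x$ have more than $k$ non-zeros and assumes restricted strong convexity (RSC) and restricted smoothness (RSM). The ratio of the two constants is the restricted condition number $\kappa$. An algorithm then has two main costs: the number of non-zeros it returns and the number of gradients it evaluates.

Sakaue [19] asked for methods that combine the speed of iterative hard thresholding (IHT) with the tolerance of greedy selection to large $\kappa$. He analyzed multi-stage orthogonal matching pursuit (Multi-OMP), which adds a batch of coordinates after each gradient evaluation. His bound has the iteration count of IHT and sparsity $\kappa k\log(1/\epsilon)$. Other methods remove the logarithm from the sparsity [4, 12].

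All of these bounds use a number of gradients at least linear in $\kappa$. Without the constraint, the optimal number is of order $\sqrt\kappa\log(1/\epsilon)$ [15, 16]. The usual accelerated methods do not transfer to (1). Their iterates are dense, and RSC and RSM say nothing about dense points. Thresholding the iterates destroys the proximal inequality on which their analysis rests.

We show that the accelerated rate is attainable nonetheless, and with essentially the smallest sparsity that any query-efficient algorithm can guarantee.

| Method | Non-zeros | Full gradients |
|---|---|---|
| IHT [6] | $O(\kappa^2k)$ | $O(\kappa\log(1/\epsilon))$ |
| Multi-OMP, analysis of [19] | $O(\kappa k\log(1/\epsilon))$ | $O(\kappa\log(1/\epsilon))$ |
| Reciprocal thresholding [12] | $O(\kappa k)$ | $O(\kappa\log(\kappa/\epsilon))$ |
| Regularized IHT [4] | $O(\kappa k)$ | $O(\kappa\log(1/\epsilon))$ |
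| **Algorithm 1 (Corollary 3.1)** | $\lceil(1+\eta)\kappa\rceil k$ | $O(\sqrt{\kappa/\eta}\log(1/\epsilon))$ |
| **Multi-OMP (Corollary 4.1)** | $22\kappa k$ | $O(\sqrt\kappa\log(1/\epsilon))$ |

*Table 1. Each row measures $\kappa$ at a sparsity level proportional to that of its own iterates, which is $O(\kappa k/\eta)$ for Algorithm 1. Multi-OMP also minimizes $l$ over its support in each stage. The last row assumes $1\le\ln(2/\epsilon)\le\sqrt\kappa\,k$.*

### 1.1 Our Contribution

There are three groups of results, of which the second is the main one. The proofs are in the appendix.

**Hardness.** Section 3 gives two lower bounds for randomized algorithms, both for sufficiently large $k$ and $d$. Reaching error below $\eta^2$ with $(1-\eta)\kappa k$ non-zeros takes $d^{\Omega(\eta^2k/\kappa^2)}$ queries. An algorithm whose queries and output are sparse needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ queries when $\kappa\ge2$ and $\epsilon\le1/10$, even if it can minimize over each queried support for free.

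**Accelerated first-order algorithm.** Section 4 gives an algorithm that comes close to both limits at once. It uses gradients, a few function values, and exact projections onto the feasible set. The feasible set can be any closed set $\mathcal M$, provided that RSC and RSM hold on convex combinations of $O(\kappa/\eta)$ of its points. The output is an average of $\lceil(1+\eta)\kappa\rceil$ points of $\mathcal M$, and it competes with every point of $\mathcal M$. To our knowledge, this is the first $\sqrt\kappa$ rate under RSC and RSM alone, for either sparse vectors or low-rank matrices.

**Multi-stage algorithms.** Section 5 returns to Multi-OMP. The analysis in [19] covers batch sizes $b\le k$ and gives $(\kappa k/b)\ln(1/\epsilon)$ stages. Under the same kind of RSC and RSM assumptions, we prove that

$$\bigl\lceil16\kappa k/b+2\sqrt\kappa\ln(2/\epsilon)\bigr\rceil$$

stages suffice, for every $b$. Both terms are necessary, up to constants, in the regime of our lower bounds.

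### 1.2 Related Work

Greedy selection reaches accuracy $\epsilon$ with $O(\kappa k\log(1/\epsilon))$ non-zeros [20, 5]. Zhang [23] showed that $O(k\kappa\log(2\kappa))$ steps of OMP reach the noise level. Like his proof, our analysis of Multi-OMP follows the part of $x^*$ that has not yet been selected. Batch selection was studied under restricted isometry in [22], and for weakly modular set functions in [19, 13].

Liu and Barber [12] obtained sparsity, or rank, of about $2\kappa k$ by changing the thresholding operator. Axiotis and Sviridenko [3, 4] obtained sparsity $O(\kappa k)$ by adaptive regularization and conjectured that linear dependence on $\kappa$ is necessary. Lin, Mirrokni and Woodruff [10] ruled out every fixed sublinear power of $\kappa$ for least squares, under a version of the Small-Set Expansion Hypothesis. Our sparsity lower bound is unconditional and identifies the leading constant, but it holds in an oracle model and uses a non-quadratic loss.

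Khanna and Kyrillidis [8] proved linear convergence of IHT with momentum for sufficiently well-conditioned problems. Lin and Xiao [11] obtained a square-root dependence on a restricted condition number for the Lasso, with the penalty above the noise level. Our guarantees allow any $\kappa$ and make no assumption on $\nabla l(x^*)$.

Algorithm 1 builds on several known ideas:

- Its outer loop is Nesterov's method in the form of [21].
- Reusing one gradient for many oracle calls comes from conditional gradient sliding [9].
- Mixing a low-rank projection into the current point appears in [1].
- Phases that halve a distance and end with thresholding appear in sparse recovery [7].
- The rounding step derandomizes Maurey's sampling argument [18].
- For sparse vectors, our variance penalty corresponds to the $k$-support and Boolean relaxations [2, 17].

The two ingredients that we add are a proximal inequality valid over arbitrary closed sets (Lemma 1) and a restart argument that does not require the comparison point to be stationary (Proposition 1). The lower bounds adapt the hidden-set method of [14, 19] and Nesterov's chain function [16].

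## 2 Preliminaries

**Vectors and sets.** The norm $\|\cdot\|$ is Euclidean, and matrices carry the Frobenius norm. For $S\subseteq[d]:=\{1,\dots,d\}$, let $\bar S:=[d]\setminus S$, and let $x_S$ be $x$ with its entries outside $S$ set to zero. We write $\Sigma_s$ for the vectors with at most $s$ non-zeros or, in the matrix case, the matrices of rank at most $s$.

For a nonempty closed set $\mathcal M\subseteq\mathbb R^d$, let $\Pi(x)$ be a point of $\mathcal M$ nearest to $x$, with ties broken arbitrarily. Let $\mathcal M_p$ be the set of convex combinations of at most $p$ points of $\mathcal M$. If $\mathcal M=\Sigma_k$, then $\mathcal M_p\subseteq\Sigma_{pk}$, and $\Pi$ is hard thresholding or a truncated singular value decomposition.

**Restricted strong convexity and restricted smoothness.** For $0<\mu\le\nu$, consider

$$\frac\mu2\|y-x\|^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\frac\nu2\|y-x\|^2.\tag{2}$$

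The left inequality is RSC and the right one is RSM. We say that $l$ is **$(\mu,\nu)$-conditioned on $\mathcal X$** if (2) holds for all $x,y\in\mathcal X$, and we put $\kappa:=\nu/\mu$.

The function $t\mapsto l(tx^*)$ is minimized at $t=1$, so $\langle\nabla l(x^*),x^*\rangle=0$. Hence RSC on $\Sigma_k$ gives

$$\frac\mu2\|x^*\|^2\le\Delta.\tag{3}$$

**Set functions.** As in [5, 19], let $F(S):=l(0)-\min_{\operatorname{supp}(x)\subseteq S}l(x)$ and $F(j\mid S):=F(S\cup\{j\})-F(S)$.

## 3 Hardness Results

This section concerns vectors. We consider two kinds of access to $l$.

- A **point query** at any $x\in\mathbb R^d$ returns $l(x)$ and $\nabla l(x)$.
- A **support query** at a set $S$ with $|S|\le d^{1/3}$ returns $l(x)$ and $\nabla l(x)$ for *all* $x$ supported on $S$. It also returns $F(j\mid S)$ for every $j$.

One support query is enough to carry out an iteration of IHT or a stage of either multi-stage algorithm in [19].

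**Theorem 1.** Let $\kappa>1$, $\eta\in(0,1)$, $k\ge32\kappa^2/\eta^2$ and $d\ge8k^6$. Consider a randomized algorithm that makes at most $Q$ queries of either kind and returns a vector with at most $(1-\eta)\kappa k$ non-zeros. There is a loss, $(1,\kappa)$-conditioned on $\mathbb R^d$, on which its output satisfies $l(x)\ge l(x^*)+\eta^2\Delta$ with probability at least

$$1-(Q+1)\,d^{-\eta^2k/(128\kappa^2)}.$$

**Theorem 2.** Let $\kappa>1$, $\epsilon\in(0,1/5)$, $k\ge\frac{\sqrt\kappa}4\ln\frac1\epsilon$ and $d\ge8k^6$. Consider a randomized algorithm that uses only support queries, makes at most

$$m<\frac{\sqrt\kappa-1}4\ln\frac1{5\epsilon}$$

of them, and returns a vector with at most $d^{1/3}$ non-zeros. There is a quadratic loss, $(1,\kappa)$-conditioned on $\mathbb R^d$, on which its output is $\epsilon$-accurate with probability at most $1/3$.

**Discussion.** For point queries and large $k$, a lower bound of the order in Theorem 2 is classical [15], because (1) is unconstrained when $d=k$. That argument does not apply to methods that minimize exactly over a support. Theorem 2 covers those methods.

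## 4 Accelerated First-order Algorithm

Fix a nonempty closed set $\mathcal M$, constants $0<\mu\le\nu$, and $\eta\in(0,1]$. Define

$$\lambda:=\frac\mu{1+\eta},\qquad\sigma:=\mu-\lambda,\qquad n:=\lceil(1+\eta)\kappa\rceil,\qquad T:=\Bigl\lceil20\sqrt{(1+1/\eta)\kappa}\Bigr\rceil,\qquad p:=T^2+1.$$

These choices give $\nu/n\le\lambda$, $T^2\ge400\nu/\sigma$ and $n\le p$. Also define

$$\beta:=\frac1T,\qquad\zeta:=1-(1-\beta)^T\ge\frac12,\qquad\alpha_i:=\frac{\beta(1-\beta)^{T-i}}\zeta\quad(i\in[T]).$$

The weights $\alpha_i$ sum to one.

> **Algorithm 1** Accelerated projection averaging
>
> **Input:** a point $v_0\in\mathcal M$ and a number of epochs $E\ge1$.
>
> 1. **for** $e=1,\dots,E$ **do**
> 2. $\quad x_0\leftarrow v_{e-1}$, $\ z_0\leftarrow v_{e-1}$
> 3. $\quad$**for** $t=1,\dots,T$ **do**
> 4. $\qquad\theta_t\leftarrow2/(t+1)$, $\ L_t\leftarrow12\nu(1-\beta)^{t-1}/t$
> 5. $\qquad y_t\leftarrow(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$
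> 6. $\qquad(\bar w_t,z_t)\leftarrow\mathrm{Step}\bigl(\nabla l(y_t)-\lambda y_t,\ z_{t-1},\ L_t\bigr)$
> 7. $\qquad x_t\leftarrow(1-\theta_t)x_{t-1}+\theta_t\bar w_t$
> 8. $\quad\hat x_e\leftarrow\mathrm{Round}(x_T)$
> 9. $\quad v_e\leftarrow\Pi(\bar y)$, where $\bar y=\frac2{T(T+1)}\sum_{t=1}^Tt\,y_t$
> 10. **return** the point $\hat x$ of least loss among $\hat x_1,\dots,\hat x_E$
>
> **function** $\mathrm{Step}(g,z,L)$. Put $q_0=z$. For $i=1,\dots,T$, compute
> $$w_i=\Pi\Bigl(\frac{L\,(z-(1-\beta)q_{i-1})-g}{\lambda+\beta L}\Bigr),\qquad q_i=(1-\beta)q_{i-1}+\beta w_i.$$
> Return $\bar w=\sum_i\alpha_iw_i$ and $z^+=\sum_i\alpha_iq_{i-1}$.
>
> **function** $\mathrm{Round}(x)$. Put $r_0=\nabla l(x)/\nu$. For $i=1,\dots,n$, compute
> $$w_i=\Pi(x-nr_{i-1}),\qquad r_i=r_{i-1}+(w_i-x)/n.$$
> Return $\frac1n\sum_iw_i$.

### 4.1 Main Theorem

**Theorem 3.** Suppose that $l$ is $(\mu,\nu)$-conditioned on $\mathcal M_p$. The output $\hat x$ of Algorithm 1 is an average of $\lceil(1+\eta)\kappa\rceil$ points of $\mathcal M$, and

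$$l(\hat x)\le l(u)+4^{-E}\,\frac\sigma8\,\|u-v_0\|^2\qquad\text{for every }u\in\mathcal M.$$

Each epoch uses $T+1=O(\sqrt{\kappa/\eta})$ gradients, one function value, and $O(\kappa/\eta)$ projections and vector operations. Every evaluation of $l$ or $\nabla l$ is at a point of $\mathcal M_p$.

**Corollary 3.1.** Let $\mathcal M=\Sigma_k$, for vectors or for matrices, and let $v_0=0$. Suppose that $l$ is $(\mu,\nu)$-conditioned on $\Sigma_{pk}$, where $p=O(\kappa/\eta)$ is as above.

1. Let $\epsilon\in(0,1/2]$ and $E=\lceil\log_4(1/\epsilon)\rceil$. Then $\hat x$ is $\epsilon$-accurate and has sparsity, or rank, at most $\lceil(1+\eta)\kappa\rceil k$. It is computed with $O(\sqrt{\kappa/\eta}\log(1/\epsilon))$ gradients.
2. Let $\eta=1$ and $u\in\Sigma_k$. Let $\xi$ be the Euclidean norm of the $(n+1)k$ largest-magnitude entries, or singular values, of $\nabla l(u)$. Then, for every $E$, the point $v_E\in\Sigma_k$ satisfies
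$$\|v_E-u\|\le2^{-E}\|u\|+4\xi/\mu.$$

The second statement gives sparse recovery and matrix sensing at the accelerated rate.

For fixed $\eta$, the total number of projections is $O(\kappa\log(1/\epsilon))$, the same order as in IHT. The saving is in gradients, which usually dominate the cost. For example, take sparse least squares with a dense $N\times d$ design and $N\ge T$. The running time is then $O(Nd\sqrt\kappa\log(1/\epsilon))$, compared with $O(Nd\kappa\log(1/\epsilon))$ in [4].

### 4.2 Key Lemmas

Accelerated methods rely on a three-point inequality for proximal steps. A single projection onto a non-convex set need not satisfy it. The first lemma shows that $T$ suitably chosen projections recover it. Crucially, the term that must telescope loses only a factor $1-1/T$.

**Lemma 1.** Let $L>0$, let $\phi(w)=\langle g,w\rangle+\frac\lambda2\|w\|^2+\mathrm{const}$, and let $(\bar w,z^+)=\mathrm{Step}(g,z,L)$. For every $u\in\mathcal M$,

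$$\sum_{i=1}^T\alpha_i\phi(w_i)+\frac L4\|\bar w-z\|^2\le\phi(u)+\frac L2\|u-z\|^2-(1-\beta)\frac L2\|u-z^+\|^2.$$

Over $T$ iterations these losses multiply to a constant. An epoch therefore retains the accelerated rate $1/T^2$, and its iterates involve only $T^2+1$ points of $\mathcal M$.

The term $\frac\lambda2\|w\|^2$ penalizes the variance of those points. For a finitely supported distribution $\pi$ on $\mathcal M$ with mean $x$, define

$$\Phi(\pi):=l(x)+\frac\lambda2\,\mathbb E_{w\sim\pi}\|w-x\|^2.$$

This penalty pays for reducing the number of points to $n$.

**Lemma 2.** Under the assumption of Theorem 3, if $\pi$ has mean $x\in\mathcal M_p$, then $l(\mathrm{Round}(x))\le\Phi(\pi)$.

Standard restart arguments bound the distance to the solution by the gap in objective value. No such bound is available here, since $u$ need not be stationary and the gap can be negative. We bound the sum of the two quantities instead.

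**Proposition 1.** Under the assumption of Theorem 3, every epoch $e$ and every $u\in\mathcal M$ satisfy

$$l(\hat x_e)-l(u)+\frac\sigma8\|u-v_e\|^2\le\frac\sigma{32}\|u-v_{e-1}\|^2.$$

Thus each epoch either finds a point at least as good as $u$ or halves the distance to $u$. The algorithm need not know which case occurred. Every epoch starts from a single point of $\mathcal M$, so the sparsity does not grow with the accuracy.

## 5 Multi-stage Algorithms

We now return to vectors and to Multi-OMP, in the form studied in [19].

> **Algorithm 2** Multi-OMP with batch size $b$
>
> 1. $S_0\leftarrow\emptyset$, $\ x_0\leftarrow0$
> 2. **for** $t=0,\dots,m-1$ **do**
> 3. $\quad B_t\leftarrow$ the $b$ indices $j\notin S_t$ with largest $|\nabla l(x_t)_j|$ (all of them if fewer remain)
> 4. $\quad S_{t+1}\leftarrow S_t\cup B_t$
> 5. $\quad x_{t+1}\leftarrow\operatorname{argmin}\{l(x):\operatorname{supp}(x)\subseteq S_{t+1}\}$
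> 6. **return** $x_m$

**Theorem 4.** Suppose that RSC holds with constant $\mu$ for pairs whose supports have a union of size at most $mb+k$. Suppose that RSM holds with constant $\nu$ for pairs in $\Sigma_{mb}$ that differ in at most $b$ coordinates. Then

$$l(x_m)\le l(x^*)+2\exp\Bigl(-\frac{m-16\kappa k/b}{2\sqrt\kappa}\Bigr)\Delta .$$

The square root appears because a batch makes two kinds of progress. It lowers the loss, at a rate governed by $\nu$. It also captures part of $x^*$, whose value is governed by $\mu$. A potential that adds the two decreases at the geometric mean of the rates $1/\kappa$ and $1$.

**Corollary 4.1.** Suppose that $l$ is $(\mu,\nu)$-conditioned on $\Sigma_{\lfloor23\kappa k\rfloor}$ and that $\Lambda:=\ln(2/\epsilon)$ lies in $[1,\sqrt\kappa\,k]$. With $b=\lceil\sqrt\kappa\,k/\Lambda\rceil$, Multi-OMP finds an $\epsilon$-accurate vector with at most $22\kappa k$ non-zeros within $\lceil18\sqrt\kappa\,\Lambda\rceil$ stages.

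No rule for choosing the batches does better in the worst case, up to a constant factor. By a *multi-stage algorithm* we mean one that starts from the empty support and, in each stage, makes a support query at its current support and then adds at most $b$ indices. Its output is supported on the final set.

**Corollary 4.2.** Let $\kappa\ge2$, $\epsilon\in(0,1/10]$, $k\ge512\kappa^2+\sqrt\kappa\ln(1/\epsilon)$ and $d\ge8k^6b^3$. Suppose that a randomized multi-stage algorithm with $m$ stages is $\epsilon$-accurate with probability at least $1/2$ on every loss that is $(1,\kappa)$-conditioned on $\mathbb R^d$. Then

$$m\ge\max\Bigl\{\frac{\kappa k}{2b},\ \frac{\sqrt\kappa-1}4\ln\frac1{5\epsilon}\Bigr\}=\Omega\Bigl(\frac{\kappa k}b+\sqrt\kappa\log\frac1\epsilon\Bigr).$$

## 6 Conclusion

Under RSC and RSM, sparse and low-rank minimization admit the accelerated gradient complexity of unconstrained strongly convex minimization, at sparsity or rank $\lceil(1+\eta)\kappa\rceil k$ for any fixed $\eta$. Multi-OMP attains the same orders for vectors when its batch size is chosen appropriately.

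Algorithm 1 needs valid constants $\mu,\nu$ and exact projections. Its conditioning assumption is at level $O(\kappa k/\eta)$, with a large constant that we have not optimized. Whether that level can be lowered to the output sparsity is open. We have not evaluated the algorithms experimentally.

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.

[2] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

[3] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *ICML*, 2020.

[4] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

[5] E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

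[6] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[7] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Semi-random sparse recovery in nearly-linear time. *COLT*, 2023.

[8] R. Khanna and A. Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. *AISTATS*, 2018.

[9] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.

[10] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[11] Q. Lin and L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *ICML*, 2014.

[12] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 2020.

[13] R.-M. Neagu, S. Pemmaraju, and B. Adhikari. Unified weakly modular function guarantees. arXiv:2612.22912, 2026.

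[14] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Math. Program.*, 2015.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[19] S. Sakaue. On maximization of weakly modular functions: Guarantees of multi-stage algorithms, tractability, and hardness. *AISTATS*, 2020. arXiv:1805.11251.

[20] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

[21] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

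[22] J. Wang, S. Kwon, and B. Shim. Generalized orthogonal matching pursuit. *IEEE Trans. Signal Process.*, 2012.

[23] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 2011.

# Appendix

Sections A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A Hardness Results

In both proofs we draw the loss at random and fix the random bits of the algorithm. Averaging over those bits then yields a single loss with the claimed property.

### A.1 Proof of Theorem 1

**Construction.** Put $\delta:=\eta/(4\kappa)$ and $c:=(\kappa-1)/(1+\delta)$. The assumption on $k$ gives $\delta^2k\ge2$. Let $M$ be a uniformly random $k$-subset of $[d]$, and let $u:=\mathbf 1_M/\sqrt k$. Define

$$h(x):=\langle u,x\rangle-\delta\|x\|,\qquad l_0(x):=\frac{1+c}2\|x\|^2-\langle\mathbf 1,x\rangle,\qquad l(x):=l_0(x)-\frac c2\max\{h(x),0\}^2.$$

The function $l$ is continuously differentiable. Its value and gradient agree with those of $l_0$ wherever $h\le0$.

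**Conditioning.** On the open convex set $\{h>0\}$, the Hessian of $\frac12h^2$ is

$$\nabla h\nabla h^\top-\frac{\delta h}{\|x\|}\Bigl(I-\frac{xx^\top}{\|x\|^2}\Bigr).$$

There we have $0<h\le\|x\|$ and $\|\nabla h\|^2=1-2\delta\langle u,x\rangle/\|x\|+\delta^2\le1$. So this Hessian lies between $-\delta I$ and $I$.

Along any line with unit direction, $l$ is therefore continuously differentiable and piecewise twice differentiable, with second derivative in $[1,1+c+c\delta]=[1,\kappa]$. Hence $l$ is $(1,\kappa)$-conditioned on $\mathbb R^d$.

**The gap.** For $t\ge0$,

$$l(tu)=\frac{t^2}2\bigl(1+c-c(1-\delta)^2\bigr)-t\sqrt k\le\frac{t^2}2(1+2\delta\kappa)-t\sqrt k.$$

Thus $\Delta\ge k/(2(1+2\delta\kappa))$.

Now let $x$ have $s\le(1-\eta)\kappa k$ non-zeros and satisfy $h(x)\le0$. Since $1+c\ge\kappa/(1+\delta)$,

$$l(0)-l(x)=-l_0(x)\le\frac s{2(1+c)}\le(1-\eta)(1+\delta)(1+2\delta\kappa)\Delta\le(1-\eta^2)\Delta.\tag{A1}$$

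The last step uses $(1+\eta/4)(1+\eta/2)\le1+\eta$.

**Indistinguishability.** Run the algorithm on $l_0$. Associate a set $J$ with each query and with the output as follows.

- For a support query $S$, let $J=S$.
- For a queried or returned point $x$, let $J=\{j:|x_j|>\delta\|x\|/(2\sqrt k)\}$. Then $|J|\le4k/\delta^2\le2k^2\le d^{1/3}$.

There are at most $Q+1$ such sets, and they do not depend on $M$.

Suppose that $|J\cap M|\le\delta^2k/4$. For a point $x$, splitting $M$ into $M\setminus J$ and $M\cap J$ gives

$$\langle u,x\rangle\le\frac\delta2\|x\|+\sqrt{|J\cap M|/k}\,\|x\|\le\delta\|x\|.$$

For a support query, every $x$ supported on a set $S\cup\{j\}$ satisfies

$$\langle u,x\rangle\le\sqrt{\delta^2/4+1/k}\,\|x\|\le\delta\|x\|.$$

Consequently, if all the sets $J$ have such a small intersection with $M$, the runs on $l$ and $l_0$ coincide, and the output satisfies (A1).

Let $r:=\lfloor\delta^2k/4\rfloor+1$. A union bound over the $r$-subsets of $J$, together with $k\le d^{1/6}$, gives

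$$\Pr[|J\cap M|\ge r]\le(k|J|/d)^r\le d^{-r/2}\le d^{-\eta^2k/(128\kappa^2)}.$$

A union bound over the sets $J$ completes the proof. ∎

### A.2 Proof of Theorem 2

**Construction.** Put

$$\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad c:=\frac{\kappa-1}4=\frac\rho{(1-\rho)^2}.$$

Choose distinct indices $j_1,\dots,j_k$ uniformly at random, and define

$$l(x):=\frac12\|x\|^2+\frac c2\Bigl[(1-\rho)(x_{j_1}^2+x_{j_k}^2)+\sum_{i<k}(x_{j_{i+1}}-x_{j_i})^2\Bigr]-c(1-\rho^2)x_{j_1}.$$

The bracket lies between $0$ and $4\|x\|^2$, so $l$ is $(1,\kappa)$-conditioned.

Let $x^*_{j_i}=\rho^i$, with all other entries zero. For every $i\in[k]$, including the endpoints,

$$\nabla l(x^*)_{j_i}=\rho^i+c\,(2\rho^i-\rho^{i-1}-\rho^{i+1})=0.$$

The other partial derivatives also vanish. So $x^*$ is the global minimizer, and

$$\Delta=\frac c2(1-\rho^2)\rho=\frac{\rho^2(1+\rho)}{2(1-\rho)}.$$

**The gap.** We have $2/\sqrt\kappa\le\ln(1/\rho)\le2/(\sqrt\kappa-1)$. The assumptions therefore give $\rho^{2m}>5\epsilon$, $\rho^{2k}\le\epsilon$ and $m<k$. If $x$ vanishes at $j_{m+1},\dots,j_k$, then

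$$l(x)-l(x^*)\ge\frac12\sum_{i=m+1}^k\rho^{2i}=\frac{\rho^{2m}-\rho^{2k}}{(1+\rho)^2}\,\Delta>\epsilon\Delta.\tag{A2}$$

**Each query reveals one index.** Suppose that $S$ avoids $j_t,\dots,j_k$. For $x$ supported on $S$ and $j\notin S\cup\{j_1,\dots,j_t\}$, we have $\nabla l(x)_j=0$. By convexity, $F(j\mid S)=0$ for these $j$. All other parts of the answer can be computed from $S$ and $j_1,\dots,j_t$.

Simulate the algorithm by answering its $t$-th query $S_t$ according to this rule, and stop if $j_t\in S_t$. Pad the run to $m$ queries, and let $S_{m+1}$ be the support of the output.

In the simulation, $S_t$ depends only on $j_1,\dots,j_{t-1}$. It therefore meets $\{j_t,\dots,j_k\}$ with probability at most $kd^{1/3}/(d-k)$. The probability that this happens for some $t\le m+1\le k$ is at most

$$\frac{k^2d^{1/3}}{d-k}\le\frac47\,d^{-1/3}<\frac13.$$

Otherwise the simulation agrees with the real run, and (A2) applies to the output. ∎

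## B Accelerated First-order Algorithm

### B.1 Proof of Lemma 1

The function

$$w\mapsto\beta\phi(w)+\frac L2\|(1-\beta)q_{i-1}+\beta w-z\|^2$$

is a quadratic with Hessian $\beta(\lambda+\beta L)I$. Its unconstrained minimizer is the argument of $\Pi$ in the definition of $w_i$. Hence $w_i$ minimizes it over $\mathcal M$.

Compare $w_i$ with $u$, and use the identity

$$\|(1-\beta)a+\beta a'\|^2=(1-\beta)\|a\|^2+\beta\|a'\|^2-\beta(1-\beta)\|a-a'\|^2$$

with $a=q_{i-1}-z$ and $a'=u-z$. This gives

$$\beta\phi(w_i)+\frac L2\|q_i-z\|^2-(1-\beta)\frac L2\|q_{i-1}-z\|^2\le\beta\Bigl[\phi(u)+\frac L2\|u-z\|^2-(1-\beta)\frac L2\|u-q_{i-1}\|^2\Bigr].$$

Multiply by $(1-\beta)^{T-i}/\zeta$ and sum over $i$. The squared norms on the left telescope, and $q_0=z$. Therefore

$$\sum_i\alpha_i\phi(w_i)+\frac L{2\zeta}\|q_T-z\|^2\le\phi(u)+\frac L2\|u-z\|^2-(1-\beta)\frac L2\sum_i\alpha_i\|u-q_{i-1}\|^2.$$

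Unrolling the recursion for $q_i$ gives $q_T-z=\zeta(\bar w-z)$. The second term on the left thus equals $\frac{L\zeta}2\|\bar w-z\|^2$, which is at least $\frac L4\|\bar w-z\|^2$. On the right, Jensen's inequality gives $\sum_i\alpha_i\|u-q_{i-1}\|^2\ge\|u-z^+\|^2$. ∎

### B.2 Proof of Lemma 2

Let $V:=\mathbb E_{w\sim\pi}\|w-x\|^2$. In $\mathrm{Round}$, the point $w_i$ minimizes $\|r_{i-1}+(w-x)/n\|$ over $w\in\mathcal M$. Since $\pi$ is supported on $\mathcal M$ and has mean $x$,

$$\|r_i\|^2\le\mathbb E_{w\sim\pi}\|r_{i-1}+(w-x)/n\|^2=\|r_{i-1}\|^2+V/n^2.$$

The returned point $x'$ lies in $\mathcal M_n\subseteq\mathcal M_p$ and satisfies $x'-x=r_n-r_0$. Using RSM and $\nabla l(x)=\nu r_0$, we obtain

$$l(x')-l(x)\le\nu\langle r_0,r_n-r_0\rangle+\frac\nu2\|r_n-r_0\|^2=\frac\nu2\bigl(\|r_n\|^2-\|r_0\|^2\bigr)\le\frac{\nu V}{2n}\le\frac\lambda2V.\qquad∎$$

### B.3 Proof of Proposition 1

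**Setup.** Fix an epoch $e$ and a point $u\in\mathcal M$. The calls to $\mathrm{Step}$ produce $T^2$ points of $\mathcal M$. Every $x_t$, $y_t$ and $z_t$ is a convex combination of these points and $v_{e-1}$, and so lies in $\mathcal M_p$.

Let $f:=l-\frac\lambda2\|\cdot\|^2$. This function is $(\sigma,\nu)$-conditioned on $\mathcal M_p$. For a distribution $\pi$ with mean $x$,

$$\Phi(\pi)=f(x)+\frac\lambda2\,\mathbb E_{w\sim\pi}\|w\|^2.$$

Let $\omega_t$ be the distribution that gives weight $\alpha_i$ to the point $w_i$ of the $t$-th call to $\mathrm{Step}$. Let $\pi_0$ be the point mass at $v_{e-1}$, and put

$$\pi_t:=(1-\theta_t)\pi_{t-1}+\theta_t\omega_t.$$

Then $\pi_t$ has mean $x_t$.

**One iteration.** Define

$$a_t(w):=f(y_t)+\langle\nabla f(y_t),w-y_t\rangle,\qquad\phi_t(w):=a_t(w)+\frac\lambda2\|w\|^2.$$

RSC for $f$ gives

$$a_t(x_{t-1})\le f(x_{t-1}),\qquad\phi_t(u)\le l(u)-\frac\sigma2\|u-y_t\|^2.\tag{B1}$$

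We have $x_t-y_t=\theta_t(\bar w_t-z_{t-1})$. By RSM, the fact that $a_t$ is affine, and (B1),

$$f(x_t)\le(1-\theta_t)f(x_{t-1})+\theta_ta_t(\bar w_t)+\frac{\nu\theta_t^2}2\|\bar w_t-z_{t-1}\|^2.$$

Adding $\frac\lambda2\mathbb E_{w\sim\pi_t}\|w\|^2$ to both sides gives

$$\Phi(\pi_t)\le(1-\theta_t)\Phi(\pi_{t-1})+\theta_t\Bigl[\mathbb E_{w\sim\omega_t}\phi_t(w)+\frac{\nu\theta_t}2\|\bar w_t-z_{t-1}\|^2\Bigr].$$

Since $(1-1/T)^{T-1}>1/3$, we have $L_t/4\ge\nu/t\ge\nu\theta_t/2$. The vector passed to $\mathrm{Step}$ is $\nabla f(y_t)$, so Lemma 1 bounds the bracket. Put $G_t:=\Phi(\pi_t)-l(u)$. Lemma 1 and (B1) yield

$$G_t\le(1-\theta_t)G_{t-1}+\theta_t\Bigl[-\frac\sigma2\|u-y_t\|^2+\frac{L_t}2\|u-z_{t-1}\|^2-(1-\beta)\frac{L_t}2\|u-z_t\|^2\Bigr].\tag{B2}$$

**Summation.** Let $\Gamma_t:=t(t+1)/2$. Then $\Gamma_t(1-\theta_t)=\Gamma_{t-1}$ and $\Gamma_t\theta_t=t$. Also $tL_t/2=6\nu(1-\beta)^{t-1}$. Multiplying (B2) by $\Gamma_t$ gives

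$$\Gamma_tG_t+6\nu(1-\beta)^t\|u-z_t\|^2+\frac\sigma2\,t\,\|u-y_t\|^2\le\Gamma_{t-1}G_{t-1}+6\nu(1-\beta)^{t-1}\|u-z_{t-1}\|^2.$$

Sum over $t$, use $\Gamma_0=0$, divide by $\Gamma_T$, and apply Jensen's inequality. Since $T^2\ge400\nu/\sigma$,

$$G_T+\frac\sigma2\|u-\bar y\|^2\le\frac{12\nu}{T^2}\|u-v_{e-1}\|^2\le\frac\sigma{32}\|u-v_{e-1}\|^2.$$

Lemma 2 gives $l(\hat x_e)-l(u)\le G_T$. Finally, $v_e$ is a point of $\mathcal M$ nearest to $\bar y$, and $u\in\mathcal M$. Hence

$$\|u-v_e\|\le\|u-\bar y\|+\|\bar y-v_e\|\le2\|u-\bar y\|.$$

Substituting these two bounds proves the proposition. ∎

### B.4 Proof of Theorem 3

Fix $u\in\mathcal M$. If $l(\hat x_e)\le l(u)$ for some $e$, the claimed inequality holds.

Otherwise, Proposition 1 gives $\|u-v_e\|^2\le\frac14\|u-v_{e-1}\|^2$ for every $e$. Applying the proposition to the last epoch, we get

$$l(\hat x)-l(u)\le l(\hat x_E)-l(u)\le\frac\sigma{32}\,4^{-(E-1)}\|u-v_0\|^2=4^{-E}\,\frac\sigma8\|u-v_0\|^2.$$

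An epoch evaluates $\nabla l$ at $y_1,\dots,y_T$ and $x_T$, and it evaluates $l$ at $\hat x_e$. All these points lie in $\mathcal M_p$. It makes $T^2+n+1$ projections and $O(T^2)$ vector operations. ∎

### B.5 Proof of Corollary 3.1

The first statement follows from Theorem 3 with $u=x^*$, inequality (3), and the inclusions $\mathcal M_p\subseteq\Sigma_{pk}$ and $\mathcal M_n\subseteq\Sigma_{nk}$.

For the second, note that $\hat x_e-u\in\Sigma_{(n+1)k}$. Hence $|\langle\nabla l(u),\hat x_e-u\rangle|\le\xi\|\hat x_e-u\|$. For matrices this uses von Neumann's trace inequality. By RSC,

$$l(\hat x_e)-l(u)\ge-\xi\|\hat x_e-u\|+\frac\mu2\|\hat x_e-u\|^2\ge-\frac{\xi^2}{2\mu}.$$

Since $\sigma=\mu/2$, Proposition 1 gives

$$\|u-v_e\|^2\le\frac14\|u-v_{e-1}\|^2+\frac{8\xi^2}{\mu^2}.$$

Thus $\|u-v_E\|^2\le4^{-E}\|u\|^2+\frac{32}3\xi^2/\mu^2$. Taking square roots finishes the proof. ∎

## C Multi-stage Algorithms

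### C.1 Proof of Theorem 4

We may assume $l(x_m)>l(x^*)$. The losses do not increase, so $l(x_t)>l(x^*)$ for all $t\le m$. Define

$$P_t:=l(x_t)-l(x^*)+\frac\mu2\|x^*_{\bar S_t}\|^2>0,\qquad A_t:=\|x^*_{\bar S_t}\|_1.$$

For $t<m$, define

$$D_t:=P_t-P_{t+1},\qquad\tau_t:=\frac{D_t}{P_t},\qquad W_t:=A_{t+1}^2\Bigl(\frac1{P_{t+1}}-\frac1{P_t}\Bigr).$$

Then $0\le\tau_t<1$, and

$$(1-\tau_t)W_t=\frac{A_{t+1}^2D_t}{P_t^2}.\tag{C1}$$

**One stage.** Write $g=\nabla l(x_t)$ and $h=g_{B_t}$. Comparing $x_{t+1}$ with $x_t-h/\nu$ and using RSM gives $l(x_{t+1})\le l(x_t)-\|h\|^2/(2\nu)$. Hence

$$D_t\ge\frac{\|h\|^2}{2\nu}+\frac\mu2\|x^*_{B_t}\|^2\ge\frac{\|h\|\,\|x^*_{B_t}\|}{\sqrt\kappa}.\tag{C2}$$

The optimality of $x_t$ gives $g_{S_t}=0$. The choice of $B_t$ gives $|g_j|\le\|h\|/\sqrt b$ for $j\notin S_{t+1}$. Also $\|x^*-x_t\|\ge\|x^*_{\bar S_t}\|$. By RSC and then (C2),

$$P_t\le\langle g,x_t-x^*\rangle\le\|h\|\,\|x^*_{B_t}\|+\frac{\|h\|}{\sqrt b}A_{t+1}\le\sqrt\kappa\,D_t+A_{t+1}\sqrt{\frac{2\nu D_t}b}.$$

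Divide by $P_t$, and use (C1) and the inequality $\sqrt y\le(1+y)/2$. This gives

$$1\le\sqrt\kappa\,\tau_t+\sqrt{2\nu W_t/b}\le\sqrt\kappa\,\tau_t+\frac12+\frac{\nu W_t}b.$$

Since $\tau_t\le\ln(P_t/P_{t+1})$, summing over $t$ yields

$$m\le2\sqrt\kappa\ln\frac{P_0}{P_m}+\frac{2\nu}b\sum_{t<m}W_t.\tag{C3}$$

**Bounding the sum.** Let $k_t:=|B_t\cap\operatorname{supp}(x^*)|$ for $t<m$, and let $k_m:=|\operatorname{supp}(x^*)\setminus S_m|$. Then $\sum_{t\le m}k_t\le k$.

Put $c_t:=A_t-A_{t+1}=\|x^*_{B_t}\|_1$. By Cauchy–Schwarz and (C2), $c_t^2\le2k_tD_t/\mu$. Together with (C1), this gives

$$\frac{c_t^2}{P_t}\le\frac{2k_t\tau_t}\mu,\qquad\frac{2A_{t+1}c_t}{P_t}\le2\sqrt{W_t\cdot\frac{2k_t(1-\tau_t)}\mu}\le\frac{W_t}2+\frac{4k_t(1-\tau_t)}\mu.$$

Consequently,

$$\frac{A_{t+1}^2}{P_{t+1}}-\frac{A_t^2}{P_t}=W_t-\frac{2A_{t+1}c_t+c_t^2}{P_t}\ge\frac{W_t}2-\frac{4k_t}\mu.$$

Moreover, $A_m^2\le k_m\|x^*_{\bar S_m}\|^2\le2k_mP_m/\mu$. Summing over $t<m$ gives

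$$\frac12\sum_{t<m}W_t\le\frac{2k_m}\mu+\frac4\mu\sum_{t<m}k_t\le\frac{4k}\mu.$$

**Conclusion.** Substituting into (C3), we get

$$m\le2\sqrt\kappa\ln\frac{P_0}{P_m}+\frac{16\kappa k}b.$$

The theorem follows because $l(x_m)-l(x^*)\le P_m$ and, by (3), $P_0\le2\Delta$. ∎

### C.2 Proof of Corollary 4.1

Take $m=\lceil16\kappa k/b+2\sqrt\kappa\,\Lambda\rceil$. The assumptions give $\sqrt\kappa\,k/\Lambda\le b\le2\sqrt\kappa\,k/\Lambda$. Hence $m\le\lceil18\sqrt\kappa\,\Lambda\rceil$, and

$$mb\le16\kappa k+3\sqrt\kappa\,\Lambda b\le22\kappa k.$$

In particular $mb+k\le23\kappa k$, so Theorem 4 applies. It bounds the error by $2e^{-\Lambda}\Delta=\epsilon\Delta$. ∎

### C.3 Proof of Corollary 4.2

Suppose first that $m<\kappa k/(2b)$. Then all supports have size at most $\kappa k/2\le k^2\le d^{1/3}$. Apply Theorem 1 with $\eta=1/2$ and $Q=m\le k^2$. On some loss, the relative error is at least $1/4>\epsilon$ with probability at least $1-(k^2+1)/d>1/2$. This contradicts the assumption.

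Suppose next that $m<\frac{\sqrt\kappa-1}4\ln\frac1{5\epsilon}$. Then $m<k$, so all supports have size at most $kb\le d^{1/3}$. By Theorem 2, the success probability is at most $1/3$ on some loss, which is again a contradiction. ∎
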